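\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bl}{\bm{l}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Quasi-Monte Carlo for unbounded integrands\\ with few distinct weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

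\begin{document}
\maketitle

\begin{abstract}
We study quadrature for $\E[h(W)]$, where $W$ is a standard normal vector of fixed dimension, and $h$ and its first order mixed derivatives are bounded by $\exp\{M|\x|^2\}$ with $0<M<1/2$. Ouyang, Wang and He showed that importance sampling raises the error exponent of randomized quasi-Monte Carlo from $1-2M$ to $3/2$. We ask how much of this gain remains when the $n$ quadrature weights take only $K$ distinct values. The nodes and weights are otherwise arbitrary, but do not depend on $h$. For positive weights, we prove that the smallest worst case error is $n^{-r}$ up to logarithmic factors, with $r=1-(2M)^K$ for deterministic rules and $r=\frac32\big(1-(\frac{1+4M}{3})^K\big)$ for randomized rules. Thus no fixed $K$ gives the exponent $3/2$. To reach $n^{-3/2}$ up to logarithmic factors, order $\log\log n$ positive values are necessary and sufficient. With weights of both signs, the optimal deterministic exponent becomes $\min\{1,K(1-2M)\}$, and a Diophantine construction attains the randomized exponent $3/2$ as soon as $K(1-2M)\ge 3/2$. The results for positive weights and the signed construction extend to every integer order of mixed smoothness.
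\end{abstract}

\section{Introduction}\label{sec:intro}

A quasi-Monte Carlo (QMC) rule averages an integrand over $n$ well distributed points of the unit cube. For an expectation $\E[h(W)]$ with $W\sim N(0,I_d)$, the points $\y_i$ are first mapped to $\R^d$ by the inverse of the normal distribution function $\Phi$, which gives
\begin{equation}\label{eq:qmc}
 \frac1n\sum_{i=1}^n h\big(\Phi^{-1}(\y_i)\big).
\end{equation}
All weights in \eqref{eq:qmc} are equal, so the rule cannot resolve a tail whose probability is far below $1/n$. This matters when $h$ is unbounded.

Owen~\cite{owen06} analyzed such rules under a boundary growth condition. If $h$ and its first order mixed derivatives are $O(\exp\{M|\x|^2\})$ with $0<M<1/2$, his results give the mean error $O(n^{-1+2M+\eps})$ for randomized QMC (RQMC). He et al.~\cite{hzw} and Liu~\cite{liu} obtained corresponding bounds for the root mean squared error (RMSE) in the square integrable case. Ouyang, Wang and He~\cite{owh} then found that importance sampling (IS) with a Student $t$ proposal removes $M$ from the exponent. They obtained the deterministic error $O(n^{-1+\eps})$ and the RMSE $O(n^{-3/2+\eps})$. They also remarked, on the basis of their upper estimates, that RQMC without IS cannot reach the latter rate.

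Once the nodes are free, the only thing that IS adds to \eqref{eq:qmc} is unequal weights. The two estimators compared in \cite{owh} are extreme in this respect: one uses a single weight value, and the other may use $n$ values. This raises the question of how many values the acceleration needs. A rule with $K$ values is a linear combination of $K$ equal-weight rules. Examples are IS with a likelihood ratio that is a step function with $K$ levels, stratification into $K$ regions, compound rules~\cite{hkkn} and Richardson extrapolation of QMC rules~\cite{dgy}.

The two extremes have been studied in several settings. With unrestricted weights, Dick et al.~\cite{dilp}, D\~ung and Nguyen~\cite{dn} and Kazashi et al.~\cite{ksg} established optimal rates in Gaussian Sobolev spaces, and Pan et al.~\cite{poh} designed IS weights that give dimension-independent rates. With equal weights, Gautschi~\cite{gautschi} showed that the degree of exactness for Hermite and Laguerre weight functions is severely limited. Xu and Berger~\cite{xb} and Bencheikh and Jourdain~\cite{bj} studied the Wasserstein approximation of a measure on the line by atoms of equal mass, where the tails restrict the rate. The case $K=1$ of our lower bound is this familiar tail effect. We know of no earlier result that gives the optimal rate for a prescribed number $K\ge2$ of weight values.

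In this paper, we find that rate for positive weights. Fix the dimension $d$, a growth constant $0<M<1/2$ and an integer order $\alpha\ge1$ of mixed smoothness; the class of \cite{owh} has $\alpha=1$. Let $\rho=\alpha$ for deterministic rules and $\rho=\alpha+1/2$ for randomized rules. Among all rules that are chosen independently of $h$ and have at most $K$ weight values, all positive, the smallest worst case error is $n^{-r_K}$ up to logarithmic factors, where
\begin{equation}\label{eq:rK}
 r_K=\rho\,(1-\theta^K),\qquad \theta=1-\frac{1-2M}{\rho}
\end{equation}
(Theorem~\ref{thm:positive}). Here $r_1=1-2M$ is Owen's exponent, and for $\alpha=1$ the limits as $K\to\infty$ are the exponents of \cite{owh}. The estimates hold uniformly in $K$. They imply that $(1+o(1))\log\log n/\log(1/\theta)$ positive values are necessary and sufficient to reach $n^{-\rho}$ up to logarithmic factors.

Negative weights change the answer. We construct rules with $K$ real values and exponent $\min\{\rho,K(1-2M)\}$, which exceeds $r_K$ for every $K\ge2$ (Theorem~\ref{thm:signed}). A fixed number of values therefore gives the full exponent $\rho$. For deterministic rules and $\alpha=1$, we prove that this construction has the optimal exponent for every $K$ (Theorem~\ref{thm:signedlower}).

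The lower bound for positive weights uses bump functions with random signs, a method of Bakhvalov~\cite{bakh}. The new step is that an accurate rule must contain a weight of the right size for each tail probability, and that one weight serves only a limited range of these probabilities. The resulting recursion resembles the one for batch sizes in bandit problems~\cite{prcs}. For signed weights, the construction uses Dirichlet's pigeonhole argument and the idea of transference (see~\cite{cassels}), and the lower bound uses the counting argument for distinct subset sums (see~\cite{erdos}).

Section~\ref{sec:pre} defines the rules and recalls the nets that we need. Section~\ref{sec:growth} transfers the growth condition to the unit cube. Sections~\ref{sec:positive} and~\ref{sec:signed} treat positive and signed weights. Section~\ref{sec:values} compares the exponents, and Section~\ref{sec:conclusion} lists what remains open.

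\section{Preliminaries}\label{sec:pre}

Vectors are printed in bold, $|\x|$ is the Euclidean norm, and $|\bl|_1=\sum_j|l_j|$. We write $\N_0=\{0,1,\dots\}$ and $\jb{x}=1+|x|$, and $\varphi$ is the standard normal density on $\R$. The partial derivative of multi-order $\bnu$ is $D^{\bnu}$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\alpha$ and $M$. A subscript $K$ allows dependence on $K$ as well. Throughout, $n\ge2$.

\subsection{Rules with $K$ weight values}

\begin{definition}
An \textbf{$n$-point rule} is a functional $Q(h)=\sum_{i=1}^{n'}w_ih(\x_i)$ with $0\le n'\le n$ and nonzero real weights. Nodes may be repeated, and repetitions are counted. We call $Q$ a \textbf{$K$-weight rule} if the $w_i$ take at most $K$ distinct values, and \textbf{positive} if all $w_i>0$. In a \textbf{randomized} rule, $n'$, the nodes and the weights are random variables that do not depend on $h$, and the restrictions apply to each realization.
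\end{definition}

The $K$ values may depend on $n$ and on the realization. We require neither unbiasedness nor $\sum_iw_i=1$. Dependence on $h$ is excluded because a single weight chosen from the function values could encode an arbitrary estimate.

We treat the deterministic and the randomized setting together by putting
\begin{equation}\label{eq:settings}
 (\rho,b)=\begin{cases}
 (\alpha,\ \alpha d-1)&\text{for deterministic rules},\\
 \big(\alpha+\frac12,\ \frac{\alpha d-1}{2}\big)&\text{for randomized rules}.
 \end{cases}
\end{equation}
The \emph{error} of a rule on a function is the absolute error in the first setting and the RMSE in the second. Our randomized lower bounds also hold for the mean absolute error, which is at most the RMSE.

\subsection{Equal-weight rules on the unit cube}

A $(t,m,s)$-net in base $2$ consists of $2^m$ points in $[0,1)^s$, exactly $2^t$ of which lie in each half-open dyadic box of volume $2^{t-m}$. For every $s$ there is a $t$ such that these nets exist for all $m\ge t$; initial segments of the Sobol' sequence are examples. We use the following properties of Owen's nested uniform scrambling~\cite{owen95,owen98}.

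\begin{proposition}\label{prop:owen}
A scrambled $(t,m,s)$-net in base $2$ is almost surely a $(t,m,s)$-net. The average of $F\in L^2([0,1)^s)$ over its points has mean $\int F$ and variance at most $2^t3^s2^{-m}\|F\|_2^2$.
\end{proposition}

The construction and the exponents in the next lemma are due to Dick~\cite{dick08,dick11}. We include a short proof to fix the power of the logarithm.

\begin{lemma}\label{lem:net}
In each setting and for each $m\in\N_0$, there is a rule with $2^m$ nodes in $[0,1]^d$, each of weight $2^{-m}$, with the following property. If the derivatives $D^{\bnu}f$, $\bnu\in\{0,\dots,\alpha\}^d$, are continuous and bounded by $1$ on $[0,1]^d$, then the error for $\int f$ is $\lesssim2^{-\rho m}(1+m)^b$.
\end{lemma}

\begin{proof}
Let $s=\alpha d$, and let $z_{i,a}$ be the $a$th binary digit of $z_i$. The interlacing map
\[
 \mathcal D(\bm z)_j=\sum_{q=1}^{\alpha}\sum_{a\ge1}z_{(j-1)\alpha+q,\,a}\,2^{-q-(a-1)\alpha},\qquad 1\le j\le d,
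\]
sends the uniform measure on $[0,1)^s$ to that on $[0,1]^d$. The claim is trivial for $m\le t$. For $m>t$, take as nodes the image under $\mathcal D$ of a $(t,m,s)$-net, scrambled first in the randomized setting. We must bound the error of the net on $F=f\circ\mathcal D$.

Let $E_{i,k}$ average the variable $z_i$ over dyadic intervals of length $2^{-k}$, let $E_{i,-1}=0$, and put $F_{\bk}=\prod_{i=1}^s(E_{i,k_i}-E_{i,k_i-1})F$ for $\bk\in\N_0^s$. These functions are orthogonal, and their sums over $\{0,\dots,p\}^s$ converge uniformly to $F$ as $p\to\infty$.

Moving $z_i$ within a dyadic interval of length $2^{1-k_i}$ shifts one coordinate of $\mathcal D(\bm z)$ by at most $2^{-\alpha(k_i-1)}$, and the shift does not depend on the other variables. Each value of $F_{\bk}$ is therefore an average of mixed finite differences of $f$, with one such step for each $i$ with $k_i\ge1$. At most $\alpha$ steps act on any one coordinate of $f$. Hence $\|F_{\bk}\|_\infty\le2^{\alpha s-\alpha|\bk|_1}$.

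Every $(t,m,s)$-net integrates $F_{\bk}$ exactly when $|\bk|_1\le m-t$. The sum $R$ of the remaining terms satisfies
\[
 \|R\|_\infty\lesssim2^{-\alpha m}m^{s-1},\qquad \|R\|_2^2\lesssim2^{-2\alpha m}m^{s-1}.
\]
The first bound proves the deterministic claim. The second, with Proposition~\ref{prop:owen}, proves the randomized claim.
\end{proof}

\section{Growth conditions}\label{sec:growth}

\begin{definition}
For $0\le M<1/2$, let $G^\alpha(M)$ be the class of functions $h$ on $\R^d$ whose derivatives $D^{\bnu}h$, $\bnu\in\{0,\dots,\alpha\}^d$, are continuous and satisfy $|D^{\bnu}h(\x)|\le e^{M|\x|^2}$. Write $I(h)=\E[h(W)]$. In either setting, define
\[
 e_K^{\pm}(n)=\inf_Q\sup_{h\in G^\alpha(M)}\big(\E|Q(h)-I(h)|^2\big)^{1/2},
\]
where $Q$ ranges over the $n$-point $K$-weight rules. Define $e_K^+(n)$ in the same way, with $Q$ also required to be positive.
\end{definition}

For $M>0$, the class $G^1(M)$ is the fast growth class $G_e(M,1,2)$ of \cite{owh}. Both minimal errors are nonincreasing in $n$ and $K$, and the empty rule shows that they are at most $(1-2M)^{-d/2}$. It is therefore enough to prove our estimates for large $n$. We use $\theta$ and $r_K$ from \eqref{eq:rK}, and we put $A=2M$ and $\gamma=M+\alpha/2$. Then
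\begin{equation}\label{eq:identities}
 \rho(1-\theta)=1-A,\qquad A\le\theta<1,\qquad r_K=(1-A)(1+\theta+\dots+\theta^{K-1})\le\rho .
\end{equation}

\begin{definition}
Let $\omega(y)=y^{-A}(\log_2(2/y))^{-\gamma}$ for $0<y\le1$. Let $\F_d$ be the class of functions $f$ on $(0,1]^d$ with continuous derivatives satisfying
\[
 |D^{\bnu}f(\y)|\le\prod_{j=1}^dy_j^{-\nu_j}\omega(y_j),\qquad \bnu\in\{0,\dots,\alpha\}^d .
\]
\end{definition}

For $\alpha=1$, this is Owen's condition at one corner with a logarithmic correction. The correction allows us to pass between $\R^d$ and the cube at the cost of constant factors.

\begin{lemma}\label{lem:transfer}
There is a constant $c=c(d,\alpha,M)>0$ for which the following hold.

\noindent{\rm(I)} If $0\le M<1/2$ and $f\in\F_1$, then $h(\x)=f(\Phi(x_1))$ satisfies $ch\in G^\alpha(M)$ and $I(h)=\int_0^1f$.

\noindent{\rm(II)} If $0<M<1/2$, $h\in G^\alpha(M)$ and $T(y)=-\Phi^{-1}(y/2)$, then
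\[
 f(\y)=2^{-d}\sum_{\bm\sigma\in\{-1,1\}^d}h\big(\sigma_1T(y_1),\dots,\sigma_dT(y_d)\big)
\]
satisfies $cf\in\F_d$ and $\int_{(0,1]^d}f=I(h)$.
\end{lemma}

\begin{proof}
The integral identities are changes of variables. Let $y$ be $\Phi(-|x|)$ or $2\Phi(-|x|)$. The bounds on Mills' ratio give $y\asymp\varphi(x)/\jb x$. Hence $\log_2(2/y)\asymp\jb x^2$ and
\begin{equation}\label{eq:omega}
 \omega(y)\asymp e^{Mx^2}\jb x^{-\alpha}.
\end{equation}

For (I), let $x\le0$ and $y=\Phi(x)$. For $1\le i\le\alpha$ we have $|\Phi^{(i)}(x)|\lesssim\varphi(x)\jb x^{i-1}\asymp y\jb x^i$. The chain rule and \eqref{eq:omega} give $|(f\circ\Phi)^{(k)}(x)|\lesssim\omega(y)\jb x^k\lesssim e^{Mx^2}$ for $0\le k\le\alpha$. For $x>0$ these derivatives are bounded, because $\Phi(x)>1/2$.

For (II), suppose first that a function $g$ on $\R$ satisfies $|g^{(k)}(x)|\le Be^{Mx^2}$ for $0\le k\le\alpha$. Since $M>0$,
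\[
 1+\int_0^{|x|}e^{Mt^2}\jb t^{-i}\,dt\lesssim e^{Mx^2}\jb x^{-i-1},\qquad 0\le i<\alpha.
\]
Integrating from $0$ and descending from $k=\alpha$, we obtain $|g^{(k)}(x)|\lesssim Be^{Mx^2}\jb x^{k-\alpha}$. Applying this to each variable of $h$ in turn gives
\begin{equation}\label{eq:improved}
 |D^{\bnu}h(\x)|\lesssim\prod_{j=1}^de^{Mx_j^2}\jb{x_j}^{\nu_j-\alpha}.
\end{equation}
With $x=T(y)$, induction shows that $T^{(i)}(y)=p_i(x)\varphi(x)^{-i}$ for a polynomial $p_i$ of degree at most $i-1$. Thus $|T^{(i)}(y)|\lesssim y^{-i}\jb x^{-1}$ for $1\le i\le\alpha$. In the chain rule for $\partial^k/\partial y_j^k$, a derivative of $h$ of order $p$ in $x_j$ is therefore multiplied by a factor of size $\lesssim y_j^{-k}\jb{x_j}^{-p}$. The claim follows from \eqref{eq:improved} and \eqref{eq:omega}.
\end{proof}

By (I), lower bounds may be proved for $\F_1$, since a rule on $\R^d$ induces a rule on $(0,1)$ with the same weights. By (II), upper bounds may be proved for $\F_d$. Returning to $\R^d$ replaces each node by $2^d$ nodes and divides each weight by $2^d$, which preserves the number of weight values and their signs.

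\section{Rules with positive weights}\label{sec:positive}

\subsection{The lower bound}

We first state Bakhvalov's averaging argument in a form that lets the location of the error depend on the realization.

\begin{lemma}\label{lem:signs}
Let $f_1,\dots,f_p$ be such that $\sum_i\sigma_if_i\in\F_1$ for all signs $\sigma_i\in\{-1,1\}$. Let $Q$ be a rule on $(0,1)$, put $\eps_i=Q(f_i)-\int f_i$, and let $\eta>0$. Suppose that for each realization there is an $N\ge1$ such that $|\eps_i|\ge\eta N^{\rho-\alpha-1}$ for at least $N/2$ indices $i$. Then
\[
 \sup_{f\in\F_1}\E\Big|Q(f)-\int_0^1f\Big|\ge\eta/3 .
\]
\end{lemma}

\begin{proof}
In the deterministic setting $\rho-\alpha-1=-1$, and a suitable choice of signs gives the error $\sum_i|\eps_i|\ge\eta/2$. In the randomized setting $\rho-\alpha-1=-1/2$. For each realization, Khintchine's inequality shows that the average of $|\sum_i\sigma_i\eps_i|$ over all signs is at least $(\frac13\sum_i\eps_i^2)^{1/2}\ge\eta/\sqrt6$. Take expectations and select the worst choice of signs.
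\end{proof}

Fix $\psi_0,\psi_1\in C_c^\infty(0,1)$ with
\[
 0\le\psi_0\le\mathbf 1_{[1/4,3/4]}\le\psi_1\le1,\qquad\int\psi_0=\tfrac14,\qquad\int\psi_1=\tfrac34 .
\]
For an interval $U$, let $\psi_{U,i}$ be $\psi_i$ moved affinely to $U$ and extended by zero.

As a first application, split $(1/2,1)$ into $2n$ equal cells and use the functions $c_0n^{-\alpha}\psi_{U,0}$ with a small constant $c_0$. At least $n$ cells have no node in their interior, so Lemma~\ref{lem:signs} gives the classical bound
\begin{equation}\label{eq:classical}
 e_K^+(n)\ge e_K^\pm(n)\gtrsim n^{-\rho}\qquad\text{for all }K.
\end{equation}

To use the restriction on the weights, we work at many scales at once. We also relax exact equality of weights. For $\Lambda\ge1$, say that a positive rule has \textbf{$K$ levels of width $\Lambda$} if, in each realization, its weights lie in the union of $K$ intervals of the form $[w,\Lambda w]$. Define
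\begin{equation}\label{eq:lowerrec}
 \lambda=\log_2(16\Lambda n),\qquad u_0=0,\qquad u_{j+1}=\lfloor\theta u_j+\lambda\rfloor+1,\qquad L=u_K+1 .
\end{equation}
The sequence $(u_j)$ is nondecreasing. For $u=0,\dots,L-1$, split $J_u=(2^{u-L},2^{u+1-L})$ into $N_u=\lceil2^{(1-\theta)u}\rceil$ cells of equal length
\[
 \delta_u=2^{u-L}/N_u\le2^{\theta u-L}.
\]
The \emph{core} of a cell is its closed middle half. Given a realization of a positive rule, call a cell of $J_u$ \emph{balanced} if the total weight of the nodes in its core lies in $[\delta_u/8,\delta_u]$.

\begin{lemma}\label{lem:unbalanced}
For each realization of a positive $n$-point rule on $(0,1)$ with $K$ levels of width $\Lambda$, there is a $u\in\{0,\dots,L-1\}$ such that more than half of the cells of $J_u$ are not balanced.
\end{lemma}

\begin{proof}
Suppose that every $J_u$ has at least $N_u/2$ balanced cells. The nodes in their cores have total weight at least $2^{u-L}/16$. There are at most $n$ of these nodes, and by positivity each has weight at most $\delta_u$. The largest of their weights, $w(u)$, therefore satisfies
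\[
 \frac{2^{u-L}}{16n}\le w(u)\le2^{\theta u-L}.
\]
Since $u_{j+1}>\theta u_j+\lambda$, we obtain
\[
 w(u_{j+1})>\frac{2^{\theta u_j+\lambda-L}}{16n}=\Lambda\,2^{\theta u_j-L}\ge\Lambda\,w(u_j),\qquad0\le j<K .
\]
No interval $[w,\Lambda w]$ contains two of the $K+1$ weights $w(u_0),\dots,w(u_K)$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0\le M<1/2$, $K\ge1$ and $\Lambda\ge1$. In either setting, every positive $n$-point rule $Q$ with $K$ levels of width $\Lambda$ satisfies
\[
 \sup_{h\in G^\alpha(M)}\E|Q(h)-I(h)|\gtrsim(\Lambda n)^{-r_K}\big(\log(\Lambda n)\big)^{-\gamma}.
\]
The constant does not depend on $n$, $K$ or $\Lambda$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, we may take $Q$ to be a rule on $(0,1)$ and work with $\F_1$. For every $u$, every cell $U$ of $J_u$ and $i\in\{0,1\}$, put
\[
 f_{U,i}=a_u\psi_{U,i},\qquad a_u=c_0L^{-\gamma}2^{A(L-u)}N_u^{-\alpha}.
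\]
For $y\in J_u$ and $0\le k\le\alpha$,
\[
 |f_{U,i}^{(k)}(y)|\lesssim a_u\delta_u^{-k}\le c_0L^{-\gamma}2^{(A+k)(L-u)}\lesssim c_0\,y^{-k}\omega(y),
\]
where we used $y\asymp2^{u-L}$ and $\log_2(2/y)\le2L$. Each point lies in at most two of the supports. For a small constant $c_0$, all signed sums of the $f_{U,i}$ therefore belong to $\F_1$.

Fix a realization, take $u$ from Lemma~\ref{lem:unbalanced}, and let $U$ be a cell of $J_u$ that is not balanced. If its core has weight below $\delta_u/8$, then $Q(\psi_{U,0})<\delta_u/8$, whereas $\int\psi_{U,0}=\delta_u/4$. If its core has weight above $\delta_u$, then $Q(\psi_{U,1})>\delta_u$, whereas $\int\psi_{U,1}=3\delta_u/4$. So one of $f_{U,0}$ and $f_{U,1}$ has absolute error at least
\[
 \frac{a_u\delta_u}{8}=\frac{c_0}{8}L^{-\gamma}2^{-(1-A)L}\,2^{(1-A)u}N_u^{-\alpha-1}.
\]
By \eqref{eq:identities}, $2^{(1-A)u}=2^{\rho(1-\theta)u}\ge(N_u/2)^\rho$. Hence Lemma~\ref{lem:signs} applies with $N=N_u$ and
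\[
 \eta=c_02^{-\rho-3}L^{-\gamma}2^{-(1-A)L},
\]
which does not depend on $u$.

Finally, \eqref{eq:lowerrec} gives $u_K\le(\lambda+1)(1+\theta+\dots+\theta^{K-1})$. Thus $L\lesssim\lambda$ and $(1-A)L\le r_K(\lambda+1)+1$. Since $r_K\le\rho$, the theorem follows.
\end{proof}

\begin{remark}
The case $K=1$ restricts every IS proposal. If the likelihood ratio is bounded above and below by positive constants, then no choice of points improves the exponent $1-2M$. More generally, if the ratio of any two weights of a positive rule is always at most $\Lambda$, then a worst case error of $n^{-\rho+o(1)}$ requires $\Lambda\ge n^{\rho/(1-2M)-1-o(1)}$.
\end{remark}

\subsection{Piecewise constant importance sampling}

We now assemble rules from equal-weight rules on boxes, in the spirit of \cite{dn}. Call a partition of $(0,1]^d$ into axis-parallel boxes $B_{\bl}$, $\bl\in\N_0^d$, \emph{admissible} if $B_{\bl}\subset\prod_j[2^{-l_j-1},2^{-l_j+1}]$ for all $\bl$. Choose an integer $L\ge1$ and integers $0\le m(u)\le u$ for $0\le u\le L$. On each box with $u=L-|\bl|_1\ge1$, place an affine copy $P_{\bl}$ of the $2^{m(u)}$ nodes of Lemma~\ref{lem:net}, and put
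\begin{equation}\label{eq:assembled}
 Q(f)=\sum_{|\bl|_1<L}\vol(B_{\bl})\,2^{-m(L-|\bl|_1)}\sum_{\y\in P_{\bl}}f(\y).
\end{equation}

\begin{lemma}\label{lem:assembled}
For every admissible partition and every $f\in\F_d$, the error of \eqref{eq:assembled} is
\begin{equation}\label{eq:assemblederror}
 \lesssim L^b\,2^{-(1-A)L}\sum_{u=0}^L(1+L-u)^{d-1-\gamma}\,2^{(1-A)u-\rho m(u)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $k=|\bl|_1$. After $B_{\bl}$ is rescaled to the unit cube, the derivatives of $f$ of orders $\bnu\in\{0,\dots,\alpha\}^d$ have size
\[
 \lesssim\prod_j2^{Al_j}(1+l_j)^{-\gamma}\le2^{Ak}(1+k)^{-\gamma}.
\]
Also $\vol(B_{\bl})\lesssim2^{-k}$. For $k=L-u<L$, Lemma~\ref{lem:net} shows that the error on this box is $\lesssim2^{-(1-A)k}(1+k)^{-\gamma}2^{-\rho m(u)}L^b$. At most $(1+k)^{d-1}$ boxes have $|\bl|_1=k$. The triangle inequality, taken in $L^2$ for randomized rules, now gives the terms with $u\ge1$. The omitted boxes contribute
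\[
 \lesssim\sum_{k\ge L}(1+k)^{d-1-\gamma}2^{-(1-A)k}\lesssim(1+L)^{d-1-\gamma}2^{-(1-A)L},
\]
which is covered by the term with $u=0$.
\end{proof}

To match Theorem~\ref{thm:lower}, we keep each weight for as many scales as the proof of Lemma~\ref{lem:unbalanced} allows. Put $\kappa=(\rho+1)(d-1)+b$, and note that $\kappa=0$ when $d=\alpha=1$.

\begin{theorem}\label{thm:positive}
Let $0<M<1/2$, and consider either setting in \eqref{eq:settings}.

\noindent{\rm(I)} For each fixed $K\ge1$,
\[
 n^{-r_K}(\log n)^{-\gamma}\lesssim e_K^+(n)\lesssim_Kn^{-r_K}(\log n)^{\kappa-\gamma}.
\]
In particular, for $d=\alpha=1$ the exact order of $e_K^+(n)$ is $n^{-r_K}(\log n)^{-M-1/2}$.

\noindent{\rm(II)} With constants independent of $K$,
\[
 n^{-r_K}(\log n)^{-\gamma}\lesssim e_K^+(n)\lesssim n^{-r_K}(\log n)^{\kappa+1}.
\]
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} with $\Lambda=1$. For the upper bounds, take $B_{\bl}=\prod_j(2^{-l_j-1},2^{-l_j}]$. For an integer $\lambda\ge1$, replace \eqref{eq:lowerrec} by
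\[
 u_0=0,\qquad v_j=\lfloor\theta u_j\rfloor,\qquad u_{j+1}=v_j+\lambda,\qquad L=u_K .
\]
The sequence $(u_j)$ is nondecreasing, and $u_j$ differs from $\lambda(1-\theta^j)/(1-\theta)$ by at most $1/(1-\theta)$. Hence
\begin{equation}\label{eq:L}
 L\asymp\lambda,\qquad2^{-(1-A)L}\asymp2^{-r_K\lambda},\qquad1+L-u_{K-1}\gtrsim1+\theta^{K-1}\lambda .
\end{equation}

For $0\le j<K$ and $u_j<u\le u_{j+1}$, set $m(u)=u-v_j$. All nodes in the corresponding boxes have weight
\[
 2^{-d-(L-u)}\,2^{-(u-v_j)}=2^{v_j-d-L}.
\]
Thus \eqref{eq:assembled} is a positive $K$-weight rule. Since $\sum_{u_j<u\le u_{j+1}}2^{u-v_j}\le2^{\lambda+1}$, the resulting rule on $\R^d$ has at most $C_1K\lambda^{d-1}2^\lambda$ nodes, where $C_1$ does not depend on $K$ or $\lambda$.

For $u_j<u\le u_{j+1}$, the exponent in \eqref{eq:assemblederror} satisfies
\[
 (1-A)u-\rho m(u)=\rho(v_j-\theta u)\le-\rho\theta(u-u_j).
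\]
Here $\theta\ge A>0$. Using $1+L-u_j\le(1+L-u)(1+u-u_j)$, we get
\[
 \sum_{u_j<u\le u_{j+1}}(1+L-u)^{-\gamma}2^{-\rho\theta(u-u_j)}\lesssim(1+L-u_j)^{-\gamma}\le(1+L-u_{K-1})^{-\gamma}.
\]
The quantity $(1+L)^{-\gamma}$, which comes from $u=0$, obeys the same bound. By Lemma~\ref{lem:assembled} and \eqref{eq:L}, the error is
\[
 \lesssim K\lambda^{b+d-1}(1+\theta^{K-1}\lambda)^{-\gamma}2^{-r_K\lambda}.
\]

Let $n$ be large and $K\le\log n$, and choose the largest $\lambda$ with $C_1K\lambda^{d-1}2^\lambda\le n$. Then $\lambda\asymp\log n$ and $2^\lambda\asymp n/(K(\log n)^{d-1})$, so
\begin{equation}\label{eq:uniform}
 e_K^+(n)\lesssim K^{1+\rho}(1+\theta^{K-1}\log n)^{-\gamma}(\log n)^\kappa\,n^{-r_K}.
\end{equation}
This proves (I).

For (II), put $K_n=\lceil\log\log n/\log(1/\theta)\rceil$, which is at most $\log n$ for large $n$. If $K\le K_n$, use \eqref{eq:uniform} and $K^{1+\rho}\lesssim\log n$. If $K>K_n$, use $e_K^+(n)\le e_{K_n}^+(n)$. Since $\theta^{K_n}\log n\le1$, we have $n^{-r_{K_n}}\le e^\rho n^{-\rho}\le e^\rho n^{-r_K}$, and (II) follows.
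\end{proof}

\begin{corollary}\label{cor:loglog}
Let $0<M<1/2$, and let $K(n)$ be a sequence of positive integers. In either setting, $e^+_{K(n)}(n)=O(n^{-\rho}(\log n)^c)$ holds for some $c$ if and only if there is a constant $C$ such that
\[
 K(n)\ge\frac{\log\log n-\log\log\log n}{\log(1/\theta)}-C\qquad\text{for all large }n .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:positive}(II) gives $\log(n^\rho e_K^+(n))=\rho\theta^K\log n+O(\log\log n)$, uniformly in $K$. The error bound is therefore equivalent to $\theta^{K(n)}=O(\log\log n/\log n)$.
\end{proof}

\begin{remark}
The obstruction remains for slowly growing integrands. Consider the classes of \cite{owh} in which the first order mixed derivatives have polynomial growth, or exponential growth of order less than $2$. Each contains a multiple of $G^1(0)$ and is contained in a multiple of $G^1(M')$ for every $M'\in(0,1/2)$. Apply Theorem~\ref{thm:lower} with $M=0$, and let $M'\to0$ in Theorem~\ref{thm:positive}. On these classes, the optimal randomized exponent for $K$ positive values is thus $\frac32(1-3^{-K})$. It equals $1$, $4/3$ and $13/9$ for $K=1,2,3$.
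\end{remark}

\section{Rules with signed weights}\label{sec:signed}

Positivity entered Lemma~\ref{lem:unbalanced} through the fact that a set of small total weight contains only nodes of small weight. With both signs available, large weights can nearly cancel. We show that this leads to strictly better exponents, even though every node used for cancellation is counted.

\subsection{A Diophantine construction}

Let $K\ge2$, $\beta=2^{1/K}$ and $\bm\xi=(\xi_0,\dots,\xi_{K-1})=(1,-\beta,\dots,-\beta^{K-1})$. The next lemma bounds the number of copies of these values needed to produce a prescribed net weight.

\begin{lemma}\label{lem:dioph}
For all $z\ge0$ and $\tau>0$, there is an $\bm a\in\N_0^K$ with
\[
 |\bm a\cdot\bm\xi-z|\le\tau,\qquad|\bm a|_1\lesssim_K1+z+\tau^{-1/(K-1)}.
\]
\end{lemma}

\begin{proof}
Put $V(\bm p)=\sum_{i=0}^{K-1}p_i\beta^i$ and $H=\lceil(2K^2/\tau)^{1/(K-1)}\rceil$. The values of $V$ at the $(H+1)^K$ points of $\{0,\dots,H\}^K$ lie in $[0,2KH]$. Taking the difference of two points with closest values, we find a nonzero $\bm q\in\Z^K$ with $\|\bm q\|_\infty\le H$ such that $\zeta=V(\bm q)$ satisfies
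\[
 |\zeta|\le2KH^{1-K}\le\tau/K .
\]

The polynomial $X^K-2$ is irreducible over $\mathbb Q$. Hence $\zeta\ne0$, and $\zeta,\beta\zeta,\dots,\beta^{K-1}\zeta$ are linearly independent over $\mathbb Q$. Write $\beta^i\zeta=V(\bm q_i)$ with $\bm q_i\in\Z^K$. The vectors $\bm q_0,\dots,\bm q_{K-1}$ form a basis of $\R^K$. Since $\beta^K=2$, they satisfy $\|\bm q_i\|_\infty\le2H$ and $|V(\bm q_i)|\le2\tau/K$.

Define $\bm p\in\R^K$ by $p_i=-KH$ for $i\ge1$ and $p_0=z+KH\sum_{i=1}^{K-1}\beta^i$. Then $V(\bm p)=z$ and $p_0\ge KH$. Expand $\bm p$ in the basis $(\bm q_i)$ and round each coefficient to a nearest integer. This gives $\bm p'\in\Z^K$ with $\|\bm p'-\bm p\|_\infty\le KH$ and $|V(\bm p')-z|\le\tau$. In particular, $p_0'\ge0$ and $p_i'\le0$ for $i\ge1$. The choice $a_i=|p_i'|$ gives $\bm a\cdot\bm\xi=V(\bm p')$ and $|\bm a|_1\lesssim_Kz+H$.
\end{proof}

Approximating the weights of a given rule to high precision would need too many nodes. Instead, we move the faces of the boxes in \eqref{eq:assembled} until its weights are exactly representable.

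\begin{theorem}\label{thm:signed}
Let $0<M<1/2$ and fix $K\ge2$. In either setting,
\[
 e_K^\pm(n)\lesssim_K\begin{cases}
 n^{-K(1-2M)}(\log n)^{\kappa-\gamma}&\text{if }K(1-2M)<\rho,\\
 n^{-\rho}(\log n)^{b+(\rho+1)d}&\text{if }K(1-2M)=\rho,\\
 n^{-\rho}(\log n)^b&\text{if }K(1-2M)>\rho .
 \end{cases}
\]
These bounds are achieved with weights in $\{w,-2^{1/K}w,\dots,-2^{(K-1)/K}w\}$ for some $w=w(n)>0$.
\end{theorem}

\begin{proof}
For an integer $\lambda\ge1$, set
\[
 \mu=\frac12\Big(\frac1K+\frac{1-A}{\rho}\Big)<1,\qquad L=\big\lfloor\lambda\min\{K,1/\mu\}\big\rfloor,\qquad m(u)=\lfloor\mu u\rfloor .
\]
For each $(l_1,\dots,l_{d-1})\in\N_0^{d-1}$, we choose numbers $t_0=1$ and $t_k\in[2^{-k},\frac32 2^{-k}]$, $k\ge1$, and put
\[
 B_{\bl}=\prod_{j<d}(2^{-l_j-1},2^{-l_j}]\times(t_{k+1},t_k],\qquad\bl=(l_1,\dots,l_{d-1},k).
\]
Every such choice gives an admissible partition.

Suppose that $t_k$ has been chosen. If $|\bl|_1\ge L$, take $t_{k+1}=2^{-k-1}$. Otherwise, let $u=L-|\bl|_1$ and $\tau=2^{\lambda-m(u)-|\bl|_1}$. As $t_{k+1}$ runs over its permitted range, the number $2^{\lambda-m(u)}\vol(B_{\bl})$ runs over a closed subinterval of $(0,\tau]$ of length $2^{-d-1}\tau$. Apply Lemma~\ref{lem:dioph} to the midpoint and the half-length of this interval. It gives a choice of $t_{k+1}$ for which
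\[
 \vol(B_{\bl})\,2^{-m(u)}=2^{-\lambda}\,\bm a\cdot\bm\xi,\qquad\bm a\in\N_0^K,\qquad|\bm a|_1\lesssim_K\tau+\tau^{-1/(K-1)}.
\]

Replace each node of $P_{\bl}$ by $a_i$ copies of weight $2^{-\lambda}\xi_i$, for $i=0,\dots,K-1$. The functional \eqref{eq:assembled} is unchanged, and it is now a $K$-weight rule. The number of nodes used for $B_{\bl}$ is
\[
 2^{m(u)}|\bm a|_1\lesssim_K2^{\lambda-|\bl|_1}+2^\lambda\,2^{(Km(u)+|\bl|_1-K\lambda)/(K-1)}.
\]
Let $n_\lambda$ be the total number of nodes and $\mathcal E_\lambda$ the worst case error. Summing over the boxes and applying Lemma~\ref{lem:assembled}, we obtain
\begin{align}
 n_\lambda&\lesssim_K2^\lambda+2^\lambda\sum_{u=1}^L(1+L-u)^{d-1}\,2^{(K\mu u+L-u-K\lambda)/(K-1)},\label{eq:cost}\\
 \mathcal E_\lambda&\lesssim_K\lambda^b\sum_{u=0}^L(1+L-u)^{d-1-\gamma}\,2^{-(1-A)(L-u)-\rho\mu u}.\label{eq:signederror}
\end{align}

If $K(1-A)<\rho$, then $K\mu<1$, $\rho\mu>1-A$ and $L=K\lambda$. The powers of $2$ in both sums decay geometrically in $u$. Hence
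\[
 n_\lambda\lesssim_K\lambda^{d-1}2^\lambda,\qquad\mathcal E_\lambda\lesssim_K\lambda^{b+d-1-\gamma}2^{-K(1-A)\lambda}.
\]

If $K(1-A)=\rho$, then $K\mu=1$, $\rho\mu=1-A$ and $L=K\lambda$. The powers of $2$ do not depend on $u$. Hence
\[
 n_\lambda\lesssim_K\lambda^d2^\lambda,\qquad\mathcal E_\lambda\lesssim_K\lambda^{b+d}2^{-\rho\lambda}.
\]

If $K(1-A)>\rho$, then $K\mu>1$, $\rho\mu<1-A$ and $\lambda-1\le\mu L\le\lambda$. With $k=L-u$, the exponent in \eqref{eq:cost} is at most $-(K\mu-1)k/(K-1)$, and the exponent in \eqref{eq:signederror} equals $-\rho\mu L-(1-A-\rho\mu)k$. Hence
\[
 n_\lambda\lesssim_K2^\lambda,\qquad\mathcal E_\lambda\lesssim_K\lambda^b2^{-\rho\lambda}.
\]

In each case, pass to $\R^d$ by Lemma~\ref{lem:transfer} and take the largest $\lambda$ for which the bound on the number of nodes is at most $n$. This gives the three estimates.
\end{proof}

\begin{remark}
By \eqref{eq:identities}, $r_K<\min\{\rho,K(1-2M)\}$ whenever $K\ge2$ and $0<M<1/2$. For example, let $\alpha=1$ and $0<M<1/8$. There are random multisets $P$ and $P'$, with at most $n$ points in total, such that
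\[
 w\Big(\sum_{\x\in P}h(\x)-\sqrt2\sum_{\x\in P'}h(\x)\Big)
\]
has RMSE $O(n^{-3/2}(\log n)^{(d-1)/2})$ on $G^1(M)$. Two positive values give an exponent below $4/3$, and no fixed number of positive values gives $3/2$.
\end{remark}

\begin{remark}
In the third case of Theorem~\ref{thm:signed}, the sum of the absolute weights is $\lesssim_K1$, because $n_\lambda\lesssim_K2^\lambda$. Repeated nodes are not essential in any of the cases. For each $n$ the nodes lie in a fixed compact set, and $G^\alpha(M)$ is equicontinuous on compact sets. The copies can therefore be separated with an arbitrarily small change in the error. The purpose of the construction is to show what $K$ values allow; we do not propose it as a practical replacement for IS.
\end{remark}

\subsection{A lower bound from subset sums}

For deterministic rules on the class of \cite{owh}, no other set of $K$ real values gives a better exponent. The reason is that a rule that is accurate down to tail probability $z$ has at least a constant multiple of $1/z$ distinct subset sums of weights.

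\begin{lemma}\label{lem:subset}
Let $Q$ be a deterministic $n$-point $K$-weight rule with nodes $y_i\in(0,1)$, and put $S(t)=\sum_{y_i\le t}w_i$. Let $z_0>0$, and suppose that
\begin{equation}\label{eq:hyp}
 \int_z^{2z}|S(t)-t|\,dt\le\frac{z_0^{1-A}z^{1+A}}{100}\qquad\text{whenever }z_0\le z\le\tfrac12 .
\end{equation}
Then $z_0\gtrsim(n+1)^{-K}$.
\end{lemma}

\begin{proof}
Put $\eta_k=2^{-k(1-A)/2}/10$ and $z_{k+1}=2(1+4\eta_k)z_k$. Since $\sum_k\eta_k<\infty$, we have $2^kz_0\le z_k\lesssim2^kz_0$. Let $J$ be the least index with $z_J>1/2$. Then $z_0\gtrsim2^{-J}$, so it suffices to prove that $2^J\le(n+1)^K$. We may assume that $J\ge1$.

For $k<J$, averaging in \eqref{eq:hyp} gives a point $t_k\in[z_k,(1+\eta_k)z_k]$ with
\[
 |S(t_k)-t_k|\le\frac{z_0^{1-A}z_k^A}{100\,\eta_k}\le\eta_kz_k ,
\]
where the second inequality uses $z_0\le2^{-k}z_k$. Hence $(1-\eta_k)z_k\le S(t_k)\le(1+2\eta_k)z_k$. Since $\eta_{k+1}\le\eta_k\le1/10$, it follows for $k+1<J$ that
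\[
 S(t_{k+1})\ge2(1-\eta_k)(1+4\eta_k)z_k>2(1+2\eta_k)z_k\ge2S(t_k).
\]

Consider the total weights of the $J$ intervals $(0,t_0],(t_0,t_1],\dots,(t_{J-2},t_{J-1}]$. The first is positive, and each later one exceeds the sum of all earlier ones. The $2^J$ unions of these intervals therefore have distinct total weights. On the other hand, the total weight of a set is determined by how many nodes of each of the $K$ values it contains. There are at most $(n+1)^K$ possibilities for these counts.
\end{proof}

\begin{theorem}\label{thm:signedlower}
Let $\alpha=1$ and $0<M<1/2$, and fix $K\ge1$. For deterministic rules,
\[
 e_K^\pm(n)\gtrsim_K\max\big\{n^{-1},\ n^{-K(1-2M)}(\log n)^{-M-1/2}\big\}.
\]
Consequently, $e_K^\pm(n)$ equals $n^{-\min\{1,K(1-2M)\}}$ up to logarithmic factors. If $d=1$ and $K(1-2M)\ne1$, the lower bound is the exact order.
\end{theorem}

\begin{proof}
The term $n^{-1}$ is \eqref{eq:classical}. For the other term, let $Q$ be an $n$-point $K$-weight rule on $(0,1)$ with worst case error $\mathcal E$ on $\F_1$. For $0<z\le1/2$ and a continuous function $\chi$ supported in $[z,2z]$ with $|\chi|\le1$, put
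\[
 f(y)=c_0z^{-1}\omega(z)\int_y^1\chi(t)\,dt .
\]
This function vanishes for $y\ge2z$. Since $A>0$, we have $\omega(z)\lesssim\omega(y)$ for $y\le2z$. Thus $f\in\F_1$ for a small constant $c_0$. By Fubini's theorem,
\[
 Q(f)-\int_0^1f=c_0z^{-1}\omega(z)\int_z^{2z}(S(t)-t)\chi(t)\,dt .
\]
Taking the supremum over $\chi$, we find a constant $C_K$ such that
\[
 \int_z^{2z}|S(t)-t|\,dt\le C_K\,\mathcal E(\log n)^\gamma z^{1+A},\qquad n^{-K-1}\le z\le\tfrac12 .
\]
Hence \eqref{eq:hyp} holds with
\[
 z_0=\max\Big\{n^{-K-1},\ \big(100\,C_K\,\mathcal E(\log n)^\gamma\big)^{1/(1-A)}\Big\}.
\]
Lemma~\ref{lem:subset} gives $z_0\gtrsim(n+1)^{-K}$. For large $n$, the maximum must therefore be its second entry, and so $\mathcal E\gtrsim_Kn^{-K(1-A)}(\log n)^{-\gamma}$. Lemma~\ref{lem:transfer} transfers this bound to $G^1(M)$. The matching upper bounds are Theorem~\ref{thm:positive} for $K=1$ and Theorem~\ref{thm:signed} for $K\ge2$.
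\end{proof}

\section{Numerical values of the exponents}\label{sec:values}

Table~\ref{tab:values} evaluates our formulas at the two growth constants used in the experiments of \cite{owh}. With positive weights, each additional value closes the same fraction $1-\theta$ of the remaining gap to $\rho$. In the signed construction, each additional value adds $1-2M$ until the gap is closed.

\begin{table}[ht]
\centering
\begin{tabular}{cllccccc}
\hline
$M$&setting&weights&$K=1$&$K=2$&$K=3$&$K=4$&unrestricted\\
\hline
$0.2$&deterministic&positive&$0.6$&$0.84$&$0.936$&$0.974$&$1$\\
&deterministic&signed&$0.6$&$1$&$1$&$1$&$1$\\
&randomized&positive&$0.6$&$0.96$&$1.176$&$1.306$&$1.5$\\
&randomized&signed&$\ge0.6$&$\ge1.2$&$1.5$&$1.5$&$1.5$\\
\hline
$0.3$&deterministic&positive&$0.4$&$0.64$&$0.784$&$0.870$&$1$\\
&deterministic&signed&$0.4$&$0.8$&$1$&$1$&$1$\\
&randomized&positive&$0.4$&$0.693$&$0.908$&$1.066$&$1.5$\\
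&randomized&signed&$\ge0.4$&$\ge0.8$&$\ge1.2$&$1.5$&$1.5$\\
\hline
\end{tabular}
\caption{Optimal error exponents on $G^1(M)$ in any fixed dimension, to three decimals. Entries marked $\ge$ are attained, but we do not claim that they are optimal.}
\label{tab:values}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The rates with and without IS in \cite{owh} are the two ends of a sequence of optimal rates, indexed by the number of weight values. For positive weights and $0<M<1/2$, we determined every exponent in this sequence, for deterministic and randomized rules and for every integer order of mixed smoothness. Reaching the limiting rate up to logarithmic factors takes order $\log\log n$ positive values, whereas a fixed number suffices when both signs are allowed.

Two questions remain. First, our upper and lower bounds differ by a power of $\log n$ when $\alpha d>1$. Second, we have not determined the optimal exponent for signed weights when $\rho>1$, $K\ge2$ and $K(1-2M)<\rho$. The proof of Theorem~\ref{thm:signedlower} chooses the derivative of the integrand to follow the sign of $S(t)-t$, and this choice is not available for randomized rules or for smoother integrands.

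\end{document}
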